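\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Sharp Spectral Convergence of Diffusion Maps\\ for Group-Invariant Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine the rate of spectral convergence of the $K$-invariant graph Laplacian built from $N$ uniform samples of a manifold $\M$. The action of the compact Lie group $K$ need not be free. Let $q=\dim(\M/K)$ and let $q_*$ be the largest codimension of an orbit. We expand the eigenvalue error at bandwidth $\varepsilon$ into three explicit terms, of orders $\varepsilon$, $N^{-1/2}$ and $1/(N\varepsilon^{q/2})$, and we prove that the eigenfunctions converge at the same rate up to a logarithm. We then show that, for every non-transitive action, the best eigenvalue rate over all bandwidths is $N^{-2/\max\{4,q+2,q_*\}}$, up to a logarithm when $q_*$ attains the maximum. The results are new even without symmetry. In dimension $d\geq 2$ they improve the known rate $N^{-2/(d+4)}$ to the exact rate $N^{-2/(d+2)}$.
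\end{abstract}

\section{Introduction}
Spectral methods in manifold learning, such as Laplacian eigenmaps \cite{BN} and diffusion maps \cite{CL}, start from points $x_1,\dots,x_N$ on an unknown $d$-dimensional manifold $\M\subseteq\mathbb{R}^{\mathcal D}$. They join the points by edges of weight $\exp(-|x_i-x_j|^2/\varepsilon)$ and use the low eigenpairs of the graph Laplacian in place of those of the Laplace-Beltrami operator $\Delta$. The rate of this approximation has been improved in a series of works, including \cite{CG,CW,Wahl}. The best rate we know of is $N^{-2/(d+4)}$. It is due to Garc\'ia Trillos, Li and Venkatraman \cite{GLV} up to logarithms, which Divol \cite{Divol} removed. For eigenvectors in the uniform norm, the rate $(\log N/N)^{1/(d+4)}$ is known \cite{CGL,DWW}. The fluctuations of the eigenvalues were identified by Li, Garc\'ia Trillos, Li and Suchan \cite{LGLS} and by Bae and Polonik \cite{BP}. The latter work treats the normalized Gaussian graph Laplacian under uniform sampling, as we do, and has a remainder of order $\log(1/\varepsilon)/(N\varepsilon^{d/2+2})$.

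When $\M$ is invariant under a compact Lie group $K$, one can add the entire orbit of each data point to the graph. The resulting normalized $K$-invariant graph Laplacian $L_N$ was introduced by Landa and Shkolnisky \cite{LS} for $\operatorname{SO}(2)$, and by Hoyos and Kileel \cite{HK} and Rosen et al.\ \cite{RHCKS} in general. These works diagonalize $L_N$ using the representations of $K$. For generically free actions they prove pointwise convergence with error $O(\varepsilon)+O(N^{-1/2}\varepsilon^{-q/4-1/2})$, where $q=d-\dim K$. This bound is at best $N^{-2/(q+6)}$. Vigder et al.\ \cite{VHTAKM} obtain the same pointwise rate for several invariant kernels under free actions. Spectral convergence is posed as an open problem in \cite{HK}. Do the eigenpairs of $L_N$ converge, and exactly how fast?

We answer this question with no assumption on the stabilizers. Let $q$ and $q_*$ be the smallest and largest codimensions of an orbit, and suppose that $N\varepsilon^{q_*/2}\gg\log N$. Section \ref{sec:heat} compares $L_N$ with the heat semigroup. Our main result, Theorem \ref{thm:main} in Section \ref{sec:conv}, gives the leading terms of the eigenvalue error, whose order is
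\[
\varepsilon+\frac{1}{\sqrt N}+\frac{1}{N\varepsilon^{q/2}}.
\]
For trivial $K$, the last term is the square of the stochastic error in \cite{GLV,Divol}. Theorem \ref{thm:functions} gives the same bound for eigenfunctions up to a logarithm, in $L^2$ and, for larger bandwidths, in $L^\infty$. In Section \ref{sec:lower} we prove matching lower bounds for the eigenvalues. We also show that singular orbits can make the spectrum collapse to zero at bandwidths where pointwise convergence holds. There is no conflict with the minimax lower bound $N^{-2/(d+4)}$ of \cite{GLV}, which is taken over a class of densities and whose loss includes the $H^1$ error of the eigenfunction.

Several ideas come from earlier work. Comparison with the heat kernel is used in \cite{BN,CW,Wahl,BP}. Measuring the residual in a negative Sobolev norm is the key idea of \cite{GLV,Divol}, and \cite{Divol} predicts that eigenfunctions converge faster in $L^2$ than in $H^1$. For trivial $K$, our term of order $N^{-1/2}$ is the one found in \cite{BP}. We also use a corrector, as in homogenization of point clouds \cite{AV}, and the Aubin-Nitsche duality argument \cite{Ciarlet}. The role of the dimension and volume of $\M/K$ has a counterpart in kernel regression \cite{TJ}.

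\section{Setting}
Let $\M\subseteq\mathbb{R}^{\mathcal D}$ be a smooth, closed, connected submanifold of dimension $d$. Let $K$ be a compact Lie group, possibly finite or trivial, which acts orthogonally on $\mathbb{R}^{\mathcal D}$ and preserves $\M$. We assume only that $K$ is not transitive on $\M$. Put
\[
q=d-\max_{x\in\M}\dim(Kx),\qquad q_*=d-\min_{x\in\M}\dim(Kx),\qquad\text{so that } 1\le q\le q_*\le d.
\]
The principal orbits form an open set $\M'$ of full measure \cite[Chapter IV]{Bredon}. On $\M'$ we split $\nabla=\nabla^\parallel+\nabla^\perp$ into parts tangent and normal to the orbits. We define the measure $d\tau=dx/\Vol_{d-q}(Kx)$ on $\M'$, where $dx$ is Riemannian volume.

The data $x_1,\dots,x_N$ are independent with law $d\mu=dx/\Vol(\M)$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to $\mu$. The operator $\Delta=-\operatorname{div}\nabla$ has eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ and real orthonormal eigenfunctions $\phi_k$.

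Following \cite{HK}, let $W_{ij}(\kappa,\kappa')=\exp(-|\kappa x_i-\kappa'x_j|^2/\varepsilon)$. On $L^2(\{1,\dots,N\}\times K)$, with normalized Haar measure on $K$, define
\[
Wf(i,\kappa)=\sum_{j=1}^N\int_KW_{ij}(\kappa,\kappa')f(j,\kappa')\,d\kappa',\qquad D_{ii}=\sum_{j=1}^N\int_KW_{ij}(\mathrm{Id},\kappa')\,d\kappa',\qquad L_N=1-D^{-1}W.
\]
The operator $L_N$ is self-adjoint for the inner product weighted by $D$. Let $\hat\lambda_0\le\hat\lambda_1\le\cdots$ be the min-max values of $\frac4\varepsilon L_N$. Since $W$ is compact, those below $4/\varepsilon$ are its lowest eigenvalues, counted with multiplicity.

Throughout, $N\to\infty$ and $\varepsilon=\varepsilon_N\to0$ is deterministic. We write
\[
h=\sqrt\varepsilon,\qquad t=\frac\varepsilon4,\qquad \vartheta=\frac1{N(\pi\varepsilon)^{q/2}},\qquad \rho=\varepsilon+N^{-1/2}+\vartheta .
\]
The convergence theorems assume that
\begin{equation}\label{eq:band}
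N\varepsilon^{q_*/2}/\log N\to\infty.
\end{equation}
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\M$, the action and the eigenvalue considered, but not on $N$, $\varepsilon$ or the sample. Orders in probability are denoted by $O_P$ and $o_P$.

\section{The $K$-invariant graph Laplacian and the heat semigroup}\label{sec:heat}
Let $\sigma_x$ be the invariant probability measure on $Kx$, and put $\mu_N=\frac1N\sum_i\sigma_{x_i}$ and $\xi=\mu_N-\mu$. Note that $\int\sigma_x\,d\mu(x)=\mu$. For a kernel $a$ and a measure $\alpha$ we write $a\alpha(x)=\int a(x,y)\,d\alpha(y)$, and for a function $v$ we write $av=a(v\mu)$. Set
\[
\cW(x,y)=\frac{\Vol(\M)}{(\pi\varepsilon)^{d/2}}e^{-|x-y|^2/\varepsilon},\qquad d_N=\cW\mu_N,\qquad Pv=\frac{\cW(v\mu_N)}{d_N},\qquad \cL=\frac{1-P}{t}.
\]
If $f(i,\kappa)=v(\kappa x_i)$, then $\frac4\varepsilon L_Nf(i,\kappa)=\cL v(\kappa x_i)$. Every $f$ in the range of $D^{-1}W$ has this form. So the eigenpairs of $\frac4\varepsilon L_N$ below $1/t$ are those of $\cL$ on $L^2(\mu_N)$. We always extend such an eigenfunction to a smooth function on $\M$ by the Nystr\"om formula $v=Pv/(1-t\hat\lambda)$. Then $\cL v=\hat\lambda v$ on all of $\M$.

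For signed measures $\alpha,\alpha'$, define
\begin{align*}
\cE_{\alpha\alpha'}(v,v')&=\frac2\varepsilon\iint\cW(x,y)(v(x)-v(y))(v'(x)-v'(y))\,d\alpha(x)\,d\alpha'(y),\\
m_{\alpha\alpha'}(v,v')&=\iint\cW(x,y)v(x)v'(x)\,d\alpha(x)\,d\alpha'(y).
\end{align*}
We write $\cE_N$ and $m_N$ when $\alpha=\alpha'=\mu_N$. Then $\cE_N(v,v')=m_N(\cL v,v')$, and $0\le 1-P\le2$ with respect to $m_N$.

Kernels at scale $0<r\le1$ will be dominated by
\begin{equation}\label{eq:g}
g_r(x,y)=r^{-d}(1+|x-y|/r)^{-d-1}\asymp r^{-d}\sum_{j\ge0}2^{-j(d+1)}\mathbf 1_{\{|x-y|<2^jr\}}.
\end{equation}
We use two elementary facts: $g_r\mu\asymp1$, and the composed kernel satisfies $g_rg_{r'}\lesssim g_r$ for $r'\le r$. The first lemma controls the singular orbits.

\begin{lemma}\label{lem:orbits}
The measure $\tau$ is finite. The function $\Theta_r(x)=\sup_{z\in\M}g_r\sigma_z(x)$ satisfies
\[
\Theta_r\lesssim r^{-q}\,g_r\tau,\qquad\text{and}\qquad g_r\tau\lesssim r^{q-q_*}.
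\]
In particular $\Theta_r\lesssim r^{-q_*}$, and the family $\{r^q\Theta_r\}_{0<r\le1}$ is uniformly integrable with respect to $\mu$.
\end{lemma}
\begin{proof}
Let $\Ball(x,r)$ and $T(x,r)$ be the sets of points of $\M$ at Euclidean distance less than $r$ from $x$ and from $Kx$, respectively. The quotient $\M/K$ is a compact $q$-dimensional Alexandrov space with curvature bounded below. By the Bishop and Bishop-Gromov inequalities, its balls of radius $r\le1$ have $q$-dimensional Hausdorff measure $\asymp r^q$ \cite[Sections 10.2 and 10.6]{BBI}. The nonprincipal strata of the quotient have dimension less than $q$ \cite[Section IV.3]{Bredon}, and $\M'\to\M'/K$ is a Riemannian submersion. So this Hausdorff measure is the pushforward of $\tau$. Hence $\tau$ is finite and $\tau(T(x,r))\asymp r^q$ for $r\le1$.

Given $x_0$, choose a $(d-q_*)$-dimensional subspace of the Lie algebra on which $Z\mapsto Zx_0$ is injective. On a small ball of this subspace, $Z\mapsto\exp(Z)x$ is bi-Lipschitz, uniformly for $x$ near $x_0$. By compactness, every orbit $Kx$ contains $\gtrsim r^{q_*-d}$ points that are $2r$-separated. The $r$-balls about them are disjoint and have equal $\sigma_z$-measure. Therefore, for all $r>0$,
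\[
\sigma_z(\Ball(x,r))\lesssim r^{d-q_*},\qquad \tau(\Ball(x,r))=\int_{T(x,r)}\sigma_z(\Ball(x,r))\,d\tau(z)\lesssim r^{d+q-q_*}.
\]
Now \eqref{eq:g} gives the bound on $g_r\tau$.

Next, suppose that $\sigma_z(\Ball(x,s))>0$. Every orbit $Kz'$ in $T(x,s)$ lies within $2s$ of $Kz$, so $\sigma_{z'}(\Ball(x,3s))\ge\sigma_z(\Ball(x,s))$. Integrating in $z'$ against $\tau$ gives $\sigma_z(\Ball(x,s))\lesssim r^{-q}\tau(\Ball(x,3s))$ for all $s\ge r$. By \eqref{eq:g}, $\Theta_r\lesssim r^{-q}g_r\tau$. Uniform integrability follows because $d\tau/d\mu\in L^1$ and the operators $g_r$ are uniformly bounded on $L^1$ and on $L^\infty$.
\end{proof}

Call a deterministic family of smooth kernels $a=a_h$ \emph{admissible} if, for all $i,j,l\geq0$,
\[
h^{i+j}|\nabla_x^i\nabla_y^ja(x,y)|\le C_{ijl}\,h^{-d}(1+|x-y|/h)^{-l}.
\]
This property is preserved under multiplication by $F/h^l$, if $F(x,y)$ is a fixed smooth function vanishing to order $l$ on the diagonal. We say that $a$ has \emph{profile} $a_0$ if $h^da(x,\exp_x(hw))\to\Vol(\M)a_0(x,w)$ locally uniformly on $T\M$. In that case $a\mu(x)\to\int_{T_x\M}a_0\,dw$ uniformly.

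Let $H_s$ denote both $e^{-s\Delta}$ and its kernel with respect to $\mu$. Put
\[
H=H_t,\qquad A=\frac{1-H}{t},\qquad B=(1+\varepsilon\Delta)^{-n},\quad\text{where } n=d+1.
\]

\begin{lemma}\label{lem:kernels}
\begin{enumerate}
\item[(a)] For $s\le1$ we have $|\nabla_x^i\nabla_y^jH_s|\lesssim s^{-(i+j)/2}g_{\sqrt s}$. For $s\ge1$ these derivatives are bounded. Moreover, $0\le B\lesssim g_h$ and $|\nabla_xB|\lesssim h^{-d-1}$.
\item[(b)] The kernels $\cW$ and $(\cW-H)/\varepsilon$ are admissible. Their profiles are $\pi^{-d/2}e^{-|w|^2}$ and
\[
\Psi(x,w)=\pi^{-d/2}e^{-|w|^2}\Big(\tfrac1{12}|\mathrm{II}_x(w,w)|^2-\tfrac1{12}\mathrm{Ric}_x(w,w)-\tfrac1{24}\mathrm{Scal}(x)\Big),
\]
where $\mathrm{II}$ is the second fundamental form of $\M$.
\item[(c)] For a smooth vector field $X$ and a fixed $j\geq1$, the kernel $\varepsilon X_xX_yH_{jt}(x,y)$ is admissible, with profile $(\pi j)^{-d/2}e^{-|w|^2/j}\big(2|X|^2/j-4(X\cdot w)^2/j^2\big)$.
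\end{enumerate}
\end{lemma}
\begin{proof}
We use the heat kernel expansion \cite[Theorem 2.30]{BGV}. In any $C^l$ norm, and up to any prescribed power of $s$, the kernel $H_s$ equals a cutoff near the diagonal times a finite sum
\[
\Vol(\M)(4\pi s)^{-d/2}e^{-\dist(x,y)^2/4s}(u_0+su_1+\cdots).
\]
The $u_i$ are smooth, $u_0(x,\exp_xw)=1+\frac1{12}\mathrm{Ric}(w,w)+O(|w|^3)$, and $u_1(x,x)=\frac16\mathrm{Scal}(x)$. This gives (c) and the bounds on $H_s$ for $s\leq1$. The bounds for $s\ge1$ follow from the semigroup property. The bounds on $B$ follow from
\[
B=\frac1{(n-1)!}\int_0^\infty s^{n-1}e^{-s}H_{s\varepsilon}\,ds,\qquad H_{s\varepsilon}\lesssim(s^{-d/2}+s^{1/2})g_h,\qquad |\nabla_xH_{s\varepsilon}|\lesssim1+(s\varepsilon)^{-(d+1)/2}.
\]
Near the diagonal, $F=\dist(x,y)^2-|x-y|^2$ is smooth and nonnegative, and $F(x,\exp_xw)=\frac1{12}|\mathrm{II}(w,w)|^2+O(|w|^5)$. Part (b) follows from the expansion and the identity
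\[
\frac{e^{-|x-y|^2/\varepsilon}-e^{-\dist(x,y)^2/\varepsilon}}{\varepsilon}=\frac F{h^4}\int_0^1e^{-(|x-y|^2+sF)/\varepsilon}\,ds.\qedhere
\]
\end{proof}

We measure the irregularity of the sample by
\[
\omega=|B\xi|,\qquad \eta=\varepsilon+\|\omega\|_2,\qquad \delta=\varepsilon+\|\omega\|_\infty.
\]
These quantities enter through the following identity, valid for every smooth $F$ and signed measure $\alpha$:
\begin{equation}\label{eq:quad}
\int F\,d\alpha=\int(B\alpha)\,(1+\varepsilon\Delta)^nF\,d\mu.
\end{equation}

\begin{lemma}\label{lem:omega}
We have $\mathbb E\eta^2\lesssim\varepsilon^2+\vartheta\le\rho$. Under \eqref{eq:band}, with probability tending to one,
\begin{equation}\label{eq:event}
\omega(x)^2\lesssim\frac{\log N}{N}\,\Theta_h(x)\quad\text{for all }x\in\M.
\end{equation}
On this event $\eta\le\delta\lesssim\varepsilon+(\log N/(Nh^{q_*}))^{1/2}\to0$.
\end{lemma}
\begin{proof}
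The variables $B\sigma_{x_i}(x)$ are independent, have mean one and lie in $[0,C\Theta_h(x)]$. So their variance is $\lesssim\Theta_h(x)$, and Lemma \ref{lem:orbits} gives the first claim. Under \eqref{eq:band} we have $\Theta_h\log N\le N$ and $h\ge1/N$ for large $N$. Bernstein's inequality then gives \eqref{eq:event} at a fixed point, with failure probability below any prescribed power of $1/N$. Take a union bound over a net of mesh $h^{d+1}/N$. The bound extends to $\M$ because $|\nabla B\xi|\lesssim h^{-d-1}$, $\Theta_h\gtrsim1$, and $\Theta_h(x)\asymp\Theta_h(x')$ for $|x-x'|\le h$.
\end{proof}

For smooth $v$, define
\begin{gather*}
|v|_h=|v|+\sum_{i=1}^{2n}h^{i-1}|\nabla^iv|,\qquad \tn v_p=\big\||v|_h\big\|_p,\\
[v](x,y)=|v|_h(x)+|v|_h(y)+\frac{|v(x)-v(y)|}{h+|x-y|}.
\end{gather*}
Double integrals without a stated measure are taken against $\mu\otimes\mu$. The Poincar\'e inequality gives $\iint_{|x-y|<r}(v(x)-v(y))^2\lesssim r^{d+2}\|\nabla v\|_2^2$. By \eqref{eq:g} and the mean value theorem,
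\begin{equation}\label{eq:bracket}
\iint g_h[v]^2\lesssim\tn v_2^2,\qquad \sup\,[v]\lesssim\tn v_\infty.
\end{equation}

\begin{lemma}\label{lem:forms}
Let $\Omega(x,y)=\varepsilon+\omega(x)+\omega(y)$. For all smooth $v,v'$,
\begin{align}
|\cE_{\alpha\alpha'}(v,v')|+|m_{\alpha\alpha'}(v,v')|&\lesssim\iint g_h\,|B\alpha(x)|\,|B\alpha'(y)|\,[v][v'],\label{eq:f1}\\
|\cE_{\mu\mu}(v,v')-\langle Av,v'\rangle|+|m_{\mu\mu}(v,v')-\langle v,v'\rangle|&\lesssim\varepsilon\iint g_h[v][v'].\label{eq:f2}
\end{align}
If $\delta\le1$, then also
\begin{equation}\label{eq:f3}
\begin{split}
|\cE_N(v,v')-\langle Av,v'\rangle|+|m_N(v,v')-\langle v,v'\rangle|&\lesssim\iint g_h\Omega[v][v']\\
&\lesssim\min\{\delta\tn v_2,\ \eta\tn v_\infty\}\,\tn{v'}_2.
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
Apply \eqref{eq:quad} in both variables and use the Leibniz rule. For $i,j\le2n$, the operator $h^{i+j}\nabla_x^i\nabla_y^j$ sends both $(v(x)-v(y))/h$ and $v(x)$ to quantities of size $\lesssim(1+|x-y|/h)[v]$. Admissibility of $\cW$ absorbs the polynomial factors, which proves \eqref{eq:f1}.

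If $\cW$ is replaced by $H$, then $\cE_{\mu\mu}$ and $m_{\mu\mu}$ become $\langle Av,v'\rangle$ and $\langle v,v'\rangle$. So \eqref{eq:f2} follows from admissibility of $(\cW-H)/\varepsilon$. For \eqref{eq:f3}, expand $\mu_N=\mu+\xi$ and use $B\mu=1$, then apply Cauchy-Schwarz and \eqref{eq:bracket}.
\end{proof}

By \eqref{eq:quad}, every admissible $a$ satisfies
\begin{equation}\label{eq:axi}
h^i|\nabla^i(a\xi)|\lesssim g_h\omega\lesssim\delta\qquad(i\geq0).
\end{equation}
Apply this to $\cW$ and to bump functions at scale $h$, and apply \eqref{eq:quad} to $F=v^2$. When $\delta$ is small, we obtain
\begin{equation}\label{eq:reg}
\begin{gathered}
d_N=1+O(\delta),\qquad h^i|\nabla^id_N|\lesssim1,\qquad \mu_N(\Ball(x,h))\asymp h^d,\qquad g_h\mu_N\lesssim1,\\
\|v\|_{L^2(\mu_N)}\lesssim\|v\|_2+h\tn v_2 .
\end{gathered}
\end{equation}
The next lemma lets us apply \eqref{eq:f3} to functions on the graph. Write $\|v\|_*^2=\cE_N(v,v)+m_N(v,v)$.

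\begin{lemma}\label{lem:ext}
If $\delta$ is small enough, then $\tn{Pv}_2\lesssim\|v\|_*$ and $\tn{Pv}_\infty\lesssim h^{-1}\sup|v|$.
\end{lemma}
\begin{proof}
By \eqref{eq:reg}, the kernel $P(x,y)=\cW(x,y)/d_N(x)$ satisfies $h^i|\nabla_x^iP|\lesssim h^{-d}e^{-7|x-y|^2/8\varepsilon}$. This gives the second claim, and also $\|Pv\|_2\lesssim\|v\|_{L^2(\mu_N)}$.

Let $i\ge1$ and $z\in\Ball(x,h)$. Since $P1=1$, we may subtract the constant $v(z)$ before differentiating. Cauchy-Schwarz gives
\begin{align*}
h^{2i-2}|\nabla^iPv(x)|^2&\lesssim h^{-d-2}\int e^{-3|x-y|^2/2\varepsilon}(v(y)-v(z))^2\,d\mu_N(y)\\
&\lesssim\frac1\varepsilon\int\cW(z,y)(v(y)-v(z))^2\,d\mu_N(y),
\end{align*}
where we used $|z-y|^2\le\frac32|x-y|^2+3\varepsilon$. Average over $z\in\Ball(x,h)$ with respect to $\mu_N$, and integrate in $x$ with respect to $\mu$. Both measures give mass $\asymp h^d$ to balls of radius $h$, so the result is $\lesssim\cE_N(v,v)$.
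\end{proof}

The last two lemmas of this section do not require \eqref{eq:band}.

\begin{lemma}\label{lem:V}
\begin{enumerate}
\item[(a)] If $a$ is deterministic and $|a|\le g_r$, then $\mathbb E\left|\iint a\,d\xi\,d\xi\right|\lesssim1/(Nr^q)$.
\item[(b)] If $a$ is admissible with profile $a_0$, then
\[
Nh^q\iint a\,d\xi\,d\xi\longrightarrow\int_{\M'}\int_{T_x(Kx)}a_0(x,w)\,dw\,d\tau(x)\quad\text{in mean.}
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bar a(x,y)=\iint a\,d\sigma_x\,d\sigma_y$ and $a^\circ(x,y)=\iint a\,d(\sigma_x-\mu)\,d(\sigma_y-\mu)$. Then
\[
\iint a\,d\xi\,d\xi=\frac1{N^2}\sum_{i,j}a^\circ(x_i,x_j),\qquad a^\circ=\bar a+O(1),\qquad|\bar a(x,y)|\le g_r\sigma_y(x)\le\Theta_r(x).
\]
Hence $\iint\bar a^2\lesssim\int\Theta_r\,d\mu\lesssim r^{-q}$. The terms with $i\ne j$ are centered, and are uncorrelated for distinct unordered pairs. They contribute $O(N^{-1}r^{-q/2})$ in mean. The diagonal contributes $\lesssim N^{-1}\int\Theta_r\,d\mu$. This proves (a).

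For (b), take $r=h$. Since $q\ge1$, only the term $\frac1N\sum_ih^q\bar a(x_i,x_i)$ survives. For $x\in\M'$, rescaling the integral over the submanifold $Kx$ gives
\[
h^q\,a\sigma_x(x)\longrightarrow\frac{\Vol(\M)}{\Vol_{d-q}(Kx)}\int_{T_x(Kx)}a_0(x,w)\,dw.
\]
By the uniform integrability in Lemma \ref{lem:orbits}, this convergence holds in $L^1(\mu)$. The function $\bar a(x,x)$ is the $K$-average of $a\sigma_x(x)$. So $h^q\bar a(x,x)$ converges in $L^1(\mu)$ to a function with the stated integral, and the law of large numbers finishes the proof.
\end{proof}

For an eigenfunction $\phi$ of $\Delta$ with eigenvalue $\lambda$, define
\begin{align*}
b(\phi)&=-\frac{\lambda^2}8\|\phi\|_2^2+\int_\M\int_{T_x\M}\Psi(x,w)\big(2(\nabla\phi(x)\cdot w)^2-\lambda\phi(x)^2\big)\,dw\,d\mu(x),\\
c_0(\phi)&=\int\big(\lambda\phi^2-|\nabla^\parallel\phi|^2\big)\,d\tau.
\end{align*}
We write $Q=\cE_N-\lambda m_N$ and $Q_{\alpha\alpha'}=\cE_{\alpha\alpha'}-\lambda m_{\alpha\alpha'}$.

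\begin{lemma}\label{lem:fixed}
For a fixed smooth $v$, up to errors $O_P(\varepsilon+N^{-1/2})+o_P(\vartheta)$,
\begin{equation}\label{eq:fixed}
\cE_N(v,v)=\|\nabla v\|_2^2+\vartheta\int|\nabla^\parallel v|^2\,d\tau,\qquad m_N(v,v)=\|v\|_2^2+\vartheta\int v^2\,d\tau.
\end{equation}
If $\Delta\phi=\lambda\phi$, then $Q(\phi,v)=O_P(\rho)$ and
\begin{equation}\label{eq:Qphi}
Q(\phi,\phi)=\varepsilon b(\phi)-\int\Delta(\phi^2)\,d\mu_N-\vartheta c_0(\phi)+o_P(\rho).
\end{equation}
\end{lemma}
\begin{proof}
Expand $\mu_N=\mu+\xi$. The integrands of $\cE_N(v,v)$ and $m_N(v,v)$ are admissible. Their profiles are $\pi^{-d/2}e^{-|w|^2}$ times $2(\nabla v\cdot w)^2$ and $v^2$, respectively. By Lemma \ref{lem:V}(b), the $\xi\xi$ terms give the multiples of $\vartheta$ in \eqref{eq:fixed}, up to $o_P(\vartheta)$.

The two mixed terms add up to $\int F_h\,d\xi$, where $F_h$ is deterministic and converges uniformly to $2|\nabla v|^2$ and $2v^2$, respectively. Replacing $F_h$ by its limit costs $o_P(N^{-1/2})$. The $\mu\mu$ terms are handled by \eqref{eq:f2}. This proves \eqref{eq:fixed}, and polarization gives $Q(\phi,v)=O_P(\rho)$.

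For \eqref{eq:Qphi}, note that $2|\nabla\phi|^2-2\lambda\phi^2=-\Delta(\phi^2)$, which has $\mu$-mean zero. Also $(A-\lambda)\phi=(-\varepsilon\lambda^2/8+O(\varepsilon^2))\phi$. So Lemma \ref{lem:kernels}(b) gives $Q_{\mu\mu}(\phi,\phi)=\varepsilon b(\phi)+o(\varepsilon)$.
\end{proof}

\section{Spectral convergence of the normalized $K$-invariant graph Laplacian}\label{sec:conv}
Fix an eigenvalue $\lambda$ of $\Delta$ with eigenspace $E$, and let $\cJ=\{k:\lambda_k=\lambda\}$. With $\zeta$ the Riemann zeta function, put
\[
c(\phi)=c_0(\phi)+2\Big(\zeta\big(1+\tfrac q2\big)-1\Big)\int|\nabla^\perp\phi|^2\,d\tau.
\]

\begin{theorem}\label{thm:main}
Assume \eqref{eq:band}. Up to $o_P(\rho)$, the numbers $\hat\lambda_k-\lambda$, $k\in\cJ$, are the ordered eigenvalues of the quadratic form
\[
\phi\longmapsto\varepsilon\,b(\phi)-\frac1N\sum_{i=1}^N\int_K\Delta(\phi^2)(\kappa x_i)\,d\kappa-\frac{c(\phi)}{N(\pi\varepsilon)^{q/2}}
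\]
on $E\subseteq L^2(\mu)$. In particular, for every fixed $k$,
\[
\hat\lambda_k=\lambda_k+O_P\left(\varepsilon+\frac1{\sqrt N}+\frac1{N\varepsilon^{q/2}}\right).
\]
\end{theorem}

For example, if $K$ is finite and acts faithfully on $\M$, and $\|\phi\|_2=1$, then $c(\phi)=(2\zeta(1+d/2)-1)\lambda\Vol(\M)/|K|$.

\begin{proof}
We work on the event \eqref{eq:event}, with $N$ large. The first step locates the eigenvalues roughly. The second bounds the eigenfunction error in energy. The third shows that this error affects the eigenvalues only quadratically.\\

\noindent\underline{Step 1:} We claim that for each fixed $k$,
\begin{equation}\label{eq:crude}
|\hat\lambda_k-\lambda_k|\lesssim\delta.
\end{equation}
On the span of $\phi_0,\dots,\phi_k$ we have $\tn v_2\lesssim\|v\|_2$. So \eqref{eq:f3} and the min-max principle give $\hat\lambda_k\le\lambda_k+O(\delta)$.

On the span of the first $k+1$ eigenfunctions of $\cL$, the eigenvalues of $P$ are therefore $1-O(\varepsilon)$. For $v$ in this span, Lemma \ref{lem:ext} gives $\tn v_2^2\lesssim\|P^{-1}v\|_*^2\lesssim m_N(v,v)$. By \eqref{eq:f3}, $\langle Av,v\rangle\le(\hat\lambda_k+O(\delta))\|v\|_2^2$. The min-max principle for $A$ gives $(1-e^{-t\lambda_k})/t\le\hat\lambda_k+O(\delta)$, which proves \eqref{eq:crude}.

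Thus the $\hat\lambda_k$ with $k\in\cJ$ tend to $\lambda$, and the rest of the spectrum of $\cL$ stays a fixed distance away. Let $U$ be the span of the corresponding eigenfunctions, and let $\Pi$ be the $m_N$-orthogonal projection onto $U$. For $\phi\in E$ with $\|\phi\|_2=1$, put
\[
u=\phi-\Pi\phi,\qquad \psi=(\cL-\lambda)\Pi\phi\in U,\qquad \beta=\max_{k\in\cJ}|\hat\lambda_k-\lambda|.
\]
We will use the identity
\begin{equation}\label{eq:galerkin}
Q(u,v)=Q(\phi,v)-m_N(\psi,v).
\end{equation}

\noindent\underline{Step 2:} Define the residual
\[
R=d_N(\cL-\lambda)\phi=a\mu_N,\qquad a(x,y)=\cW(x,y)\Big(\frac{\phi(x)-\phi(y)}t-\lambda\phi(x)\Big),
\]
so that $Q(\phi,v)=\int Rv\,d\mu_N$. The kernel $ha$ is admissible. Replacing $\cW$ by $H$ changes $a$ by $h$ times an admissible kernel, and turns $a\mu$ into $(A-\lambda)\phi=O(\varepsilon)\phi$. Together with \eqref{eq:axi}, this gives
\begin{equation}\label{eq:R}
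h^i|\nabla^i(a\mu)|\lesssim h,\qquad h^i|\nabla^iR|\lesssim h^{-1}(\varepsilon+g_h\omega).
\end{equation}
Since $(g_h\omega)^2\lesssim g_h(\omega^2)$ and $g_h\mu_N\lesssim1$, we get $\|R\|_{L^2(\mu_N)}\lesssim\eta/h$.

Let $v\in L^2(\mu_N)$. By \eqref{eq:f3} and Lemma \ref{lem:ext}, $|Q(\phi,Pv)|\lesssim\eta\tn{Pv}_2\lesssim\eta\|v\|_*$. Also $m_N(v-Pv,v-Pv)\le2t\,\cE_N(v,v)$, so $|Q(\phi,v-Pv)|\lesssim(\eta/h)\,h\|v\|_*$. Hence $|Q(\phi,v)|\lesssim\eta\|v\|_*$.

Take $v=\operatorname{sign}(\cL-\lambda)u$, which is orthogonal to $U$ and has $\|v\|_*=\|u\|_*$. On the orthogonal complement of $U$ we have $|\cL-\lambda|\gtrsim1+\cL$. Thus $\|u\|_*^2\lesssim Q(u,v)=Q(\phi,v)\lesssim\eta\|u\|_*$, that is,
\begin{equation}\label{eq:energy}
\|u\|_*\lesssim\eta.
\end{equation}

\noindent\underline{Step 3:} By orthogonality, \eqref{eq:f3} and \eqref{eq:energy},
\[
m_N(\Pi\phi,\Pi\phi)=1+O(\eta),\qquad Q(\Pi\phi,\Pi\phi)=Q(\phi,\phi)-Q(u,u).
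\]
So $\Pi\colon E\to U$ is an isomorphism, and the numbers $\hat\lambda_k-\lambda$ are the eigenvalues of the second form relative to the first. Now $Q(u,u)=O(\eta^2)$, while $Q(\phi,\phi)$ is $O(\eta)$ by \eqref{eq:f3} and $O_P(\rho)$ by Lemma \ref{lem:fixed}. All these expressions are quadratic forms on the finite-dimensional space $E$, so estimates for each fixed $\phi$ hold uniformly by polarization. Since $\eta^2=O_P(\rho)$, we obtain
\begin{equation}\label{eq:beta}
\beta\lesssim\eta,\qquad\beta=O_P(\rho).
\end{equation}
Replacing the first form by $\|\phi\|_2^2$ changes the eigenvalues by $O(\eta\beta)=o_P(\rho)$. The theorem now follows from \eqref{eq:Qphi} and Lemma \ref{lem:corrector} below, which evaluates $Q(u,u)$.
\end{proof}

The map $\Pi$ commutes with $K$. So, after complexification, the theorem also holds in each isotypic component. It therefore describes the low eigenvalues of each of the matrices $S_{N,\ell}$ used in \cite{HK} to diagonalize $L_N$.

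\begin{lemma}\label{lem:corrector}
In the notation above, $\tn u_2\lesssim\eta$, and $\langle u,\phi_j\rangle=O_P(\rho)$ for each fixed $j$. Moreover,
\[
Q(u,u)=2\vartheta\Big(\zeta\big(1+\tfrac q2\big)-1\Big)\int|\nabla^\perp\phi|^2\,d\tau+o_P(\rho).
\]
\end{lemma}
\begin{proof}
\underline{Step 1:} The equation $(\cL-\lambda)u=R/d_N-\psi$ holds on all of $\M$. It can be written as
\begin{equation}\label{eq:fixedpoint}
(1-t\lambda)u=Pu+tR/d_N-t\psi.
\end{equation}
By \eqref{eq:R} and \eqref{eq:reg}, $\tn{tR/d_N}_2\lesssim\eta$. As in the proof of \eqref{eq:crude}, $\tn\psi_2\lesssim\beta\lesssim\eta$. So Lemma \ref{lem:ext} and \eqref{eq:energy} give $\tn u_2\lesssim\eta$.

If $\lambda_j\ne\lambda$, then \eqref{eq:f3}, \eqref{eq:galerkin}, \eqref{eq:beta} and Lemma \ref{lem:fixed} give
\[
(\lambda_j-\lambda+o(1))\langle u,\phi_j\rangle=\langle u,(A-\lambda)\phi_j\rangle=Q(u,\phi_j)+O(\eta^2)=Q(\phi,\phi_j)+O(\beta+\eta^2)=O_P(\rho).
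\]
If $\lambda_j=\lambda$, then $\langle u,\phi_j\rangle=m_N(u,\phi_j-\Pi\phi_j)+O(\eta^2)=O(\eta^2)$.\\

\noindent\underline{Step 2:} Regard $X=\nabla\phi$ as a derivation, and put
\begin{equation}\label{eq:G}
G=H(A+1)^{-1}=t\sum_{j\ge1}(1+t)^{-j}H_{jt}.
\end{equation}
Define the smooth corrector $\chi$ and a linear functional $\ell$ by
\[
\langle\chi,v\rangle=2\int X(Gv)\,d\xi,\qquad \ell(v)=\langle(A+1)\chi,v\rangle=2\int X(Hv)\,d\xi.
\]
Let $\Lambda=(1+\Delta)^{1/2}(1+\varepsilon\Delta)^n$. Elliptic regularity gives $h^{i-1}\|\nabla^iv\|_2\lesssim\|\Lambda v\|_2$ for $1\le i\le2n+1$. So \eqref{eq:quad} yields $|\langle\chi,v\rangle|\lesssim\eta\|\Lambda Gv\|_2$. Since $(1-e^{-ts})/t\ge s/(1+ts)$, the operator $\Lambda G\Lambda$ has norm at most $\sup_{s\geq0}(1+ts)(1+4ts)^{2n}e^{-ts}\lesssim1$. Hence $\tn\chi_2\lesssim\|\Lambda\chi\|_2\lesssim\eta$. Directly from the definition, $\langle\chi,\phi_j\rangle=O_P(N^{-1/2})$.

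Now use $\|v\|_2^2\le\sum_{j<J}\langle v,\phi_j\rangle^2+\lambda_J^{-1}\|\nabla v\|_2^2$, and let first $N$ and then $J$ tend to infinity. We conclude that
\begin{equation}\label{eq:small}
\tn v_2=O_P(\sqrt\rho)\quad\text{and}\quad\|v\|_2=o_P(\sqrt\rho)\qquad\text{for }v\in\{u,\chi\}.
\end{equation}

\noindent\underline{Step 3:} For smooth $v$, write
\[
Q(\phi,v)=\int(a\mu)v\,d\mu_N+Q_{\xi\xi}(\phi,v)+\langle a\xi,v\rangle.
\]
The first term is $O(h\|v\|_2+\varepsilon\tn v_2)$ by \eqref{eq:R} and \eqref{eq:reg}. The second is $O(\delta\eta\tn v_2)$ by \eqref{eq:f1}. For the third, observe that $2X_y\cW=t^{-1}\cW\,\nabla\phi(y)\cdot(x-y)$, and that $\phi(x)-\phi(y)-\nabla\phi(y)\cdot(x-y)$ vanishes to second order on the diagonal. With Lemma \ref{lem:kernels}(b), this shows that $a-2X_yH$ is admissible. So \eqref{eq:axi} gives $|\langle a\xi,v\rangle-\ell(v)|\lesssim\eta\|v\|_2$. By \eqref{eq:small} and $\delta\to0$, it follows that $Q(\phi,v)=\ell(v)+o_P(\rho)$ for $v\in\{u,\chi\}$.

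Write $\simeq$ for equality up to $o_P(\rho)$. Then
\[
Q(u,u)=Q(\phi,u)\simeq\ell(u)=\langle(A+1)\chi,u\rangle\simeq Q(u,\chi)\simeq Q(\phi,\chi)\simeq\ell(\chi).
\]
The second $\simeq$ uses \eqref{eq:f3} and \eqref{eq:small}. The third uses \eqref{eq:galerkin} and $m_N(\psi,\chi)=O(\beta\eta)$.\\

\noindent\underline{Step 4:} By \eqref{eq:G},
\[
\ell(\chi)=\sum_{j\ge2}(1+t)^{1-j}Z_j,\qquad Z_j=\iint\varepsilon X_xX_yH_{jt}(x,y)\,d\xi(x)\,d\xi(y).
\]
For fixed $j$, Lemmas \ref{lem:kernels}(c) and \ref{lem:V}(b) and a Gaussian integral in dimension $d-q$ give, in mean,
\[
\frac{Z_j}\vartheta\longrightarrow j^{-q/2}\int\Big(\frac2j|\nabla\phi|^2-\frac2j|\nabla^\parallel\phi|^2\Big)d\tau=\frac2{j^{1+q/2}}\int|\nabla^\perp\phi|^2\,d\tau.
\]
For $jt\le1$, the kernel of $Z_j$ is $O(j^{-1}g_{\sqrt{jt}})$. So $\mathbb E|Z_j|\lesssim j^{-1-q/2}\vartheta$ by Lemma \ref{lem:V}(a), and this bound is summable. The kernels with $jt>1$ have a bounded weighted sum, which contributes $O(1/N)=o(\vartheta)$ in mean. We may therefore sum the limits over $j\ge2$, which gives the lemma.
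\end{proof}

We turn to the eigenfunctions. Recall that $\Pi\colon E\to U$ is an isomorphism with probability tending to one. If $\lambda$ is simple, $\Pi\phi$ is the corresponding eigenfunction of the graph Laplacian.

\begin{theorem}\label{thm:functions}
Assume \eqref{eq:band}. Uniformly over $\phi\in E$ with $\|\phi\|_2=1$,
\[
\|\phi-\Pi\phi\|_{L^2(\mu)}+\|\phi-\Pi\phi\|_{L^2(\mu_N)}=O_P(\rho\log N).
\]
If moreover $N\varepsilon^{q_*/2+1}/\log N\to\infty$, then $\sup_\M|\phi-\Pi\phi|=O_P(\rho\log N)$.
\end{theorem}
\begin{proof}
We keep the notation above and work on the event \eqref{eq:event}. We first derive a pointwise inequality by testing against $G_z=G(z,\cdot)$, and then take norms.\\

\noindent\underline{Step 1:} Sums over $r$ will run over the $O(\log N)$ radii $r=2^jh\le1$ with $j\geq0$. Put $\Gamma=\sum_rr\,g_r$. This operator is uniformly bounded on $L^2$ and $L^\infty$. For $t\le s\le1$, Lemma \ref{lem:kernels}(a) gives
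\[
[H_s(z,\cdot)](x,y)\lesssim s^{-1/2}\big(g_{\sqrt s}(z,x)+g_{\sqrt s}(z,y)\big),
\]
where we use the mean value theorem if $|x-y|\le\sqrt s$. The terms of \eqref{eq:G} with $jt\asymp r^2$ have total weight $O(r^2)$, and those with $jt>1$ contribute $O(1)$. Hence
\[
[G_z](x,y)\lesssim\Gamma(z,x)+\Gamma(z,y).
\]
For a symmetric function $F\geq0$, put $F^\sharp(x)=(\int g_h(x,y)F(x,y)^2\,d\mu(y))^{1/2}$. By Cauchy-Schwarz,
\[
\iint g_hF_1F_2[G_z]\lesssim\Gamma(F_1^\sharp F_2^\sharp)(z).
\]

Now $Hu(z)-(1+\lambda)Gu(z)=\langle(A-\lambda)u,G_z\rangle$. Compare the right side with $Q(u,G_z)$ using \eqref{eq:f3}. Then apply \eqref{eq:galerkin}, and expand $\mu_N=\mu+\xi$ in $Q(\phi,G_z)$. Bound $Q_{\mu\mu}(\phi,G_z)$ by \eqref{eq:f2}, and bound $Q_{\xi\xi}(\phi,G_z)$ and $m_N(\psi,G_z)$ by \eqref{eq:f1}. This gives
\begin{equation}\label{eq:pointwise}
|Hu-(1+\lambda)Gu|\lesssim\varepsilon+|Y|+\Gamma\big(\Omega^\sharp(\Omega^\sharp+[u]^\sharp)\big)+\Gamma\big([\psi]^\sharp\big),
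\end{equation}
where $Y(z)=(Q_{\xi\mu}+Q_{\mu\xi})(\phi,G_z)$.

We have $Y(z)=\int F_z\,d\xi$ for a deterministic $F_z$ with $|F_z|\lesssim(\Gamma+\Gamma g_h)(z,\cdot)\lesssim\Gamma(z,\cdot)$. So $Y(z)$ is the centered average of the independent variables $Y_i(z)=\int F_z\,d\sigma_{x_i}$. Each $g_r\sigma_{x_i}(z)$ lies in $[0,\Theta_r(z)]$ and has bounded mean. Therefore
\begin{equation}\label{eq:Y}
|Y_i(z)|\lesssim\sum_rr\,\Theta_r(z),\qquad\big(\mathbb EY_i(z)^2\big)^{1/2}\lesssim\sum_rr\,\Theta_r(z)^{1/2}.
\end{equation}

To handle $Gu$, fix $\gamma>0$. The terms of \eqref{eq:G} with $jt\le\gamma/2$ have total norm at most $\gamma/2$ on every $L^p$. The others have total weight at most one, and the eigenfunction expansion of $H_s(x,y)$ converges uniformly for $s\ge\gamma/2$. So for some $J=J(\gamma)$, Lemma \ref{lem:corrector} gives
\begin{equation}\label{eq:compact}
\|Gu\|_p\le\gamma\|u\|_p+C_\gamma\sum_{j\le J}|\langle u,\phi_j\rangle|=\gamma\|u\|_p+O_P(\rho),\qquad p\in\{2,\infty\}.
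\end{equation}
We take $\gamma=1/(2+2\lambda)$.\\

\noindent\underline{Step 2:} We estimate \eqref{eq:pointwise} in $L^2$. By \eqref{eq:Y} and Lemma \ref{lem:orbits},
\[
\big(\mathbb E\|Y\|_2^2\big)^{1/2}\lesssim N^{-1/2}\sum_rr^{1-q/2}\lesssim(N^{-1/2}+h\sqrt\vartheta)\log N\lesssim\rho\log N.
\]
By \eqref{eq:event} and Lemma \ref{lem:orbits}, $(\Omega^\sharp)^2\lesssim\varepsilon^2+(\vartheta\log N)\,g_h\tau$. Hence $g_r((\Omega^\sharp)^2)\lesssim\varepsilon^2+r^{q-q_*}\vartheta\log N$ for $r\ge h$. Since $(g_r(\Omega^\sharp f))^2\le g_r((\Omega^\sharp)^2)\,g_r(f^2)$, we get for every $f$
\[
\|\Gamma(\Omega^\sharp f)\|_2\lesssim\Big(\varepsilon+\sqrt{\vartheta\log N}\sum_rr^{1+(q-q_*)/2}\Big)\|f\|_2\lesssim\sqrt\rho\,(\log N)\,\|f\|_2.
\]
Indeed, the sum is bounded if $q_*<q+2$. Otherwise its largest term is at $r=h$, and $\sqrt{\vartheta\log N}\,h^{1+(q-q_*)/2}\lesssim h$ by \eqref{eq:band}.

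We have $\|\Omega^\sharp+[u]^\sharp\|_2\lesssim\eta$ and $\|[\psi]^\sharp\|_2\lesssim\beta$. So the right side of \eqref{eq:pointwise} is $O_P(\rho\log N)$ in $L^2$. Also $\|u-Hu\|_2\le h\|\nabla u\|_2\lesssim h\eta=O_P(\rho)$. With \eqref{eq:compact}, this gives $\|u\|_2=O_P(\rho\log N)$. The bound in $L^2(\mu_N)$ follows from \eqref{eq:reg}. Uniformity in $\phi$ follows from linearity.\\

\noindent\underline{Step 3:} Under the stronger hypothesis, Lemma \ref{lem:omega} gives $\delta=o(h)$. Apply Bernstein's inequality with \eqref{eq:Y} on a net of polynomial size, noting that the Lipschitz constant of $Y$ is bounded by a power of $1/h$. Since $\Theta_r\lesssim r^{-q_*}\le N/\log N$, with probability tending to one
\[
\|Y\|_\infty\lesssim\sqrt{\frac{\log N}N}\sum_rr^{1-q_*/2}\lesssim(N^{-1/2}+\varepsilon)\log N.
\]
Here the sum is bounded if $q_*=1$, and is $O(h^{1-q_*/2}\log N)$ otherwise.

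Let $S$ and $S'$ be the suprema of $\|u\|_\infty$ and $\tn u_\infty$ over unit vectors $\phi\in E$. We can write $\psi=\Pi\phi'$ with $\phi'\in E$ and $\|\phi'\|_2\lesssim\beta$. So $\tn\psi_\infty\lesssim\beta(1+S')$. Then \eqref{eq:fixedpoint}, \eqref{eq:R} and Lemma \ref{lem:ext} give $S'\lesssim S/h+\delta+t\beta(1+S')$. As $\beta\lesssim\delta$, we get $S'\lesssim S/h+\delta$.

By \eqref{eq:quad}, the function $d_NPu-Hu=(\cW-H)u+\cW(u\xi)$ is $O(\delta(S+hS'))$. Using \eqref{eq:fixedpoint} again, we find $\|u-Hu\|_\infty\lesssim\delta(S+h)$. Now \eqref{eq:pointwise} and \eqref{eq:compact} yield
\[
S\lesssim\delta(S+h)+\delta(\delta+S')+\beta(1+S')+O_P(\rho\log N)\lesssim\frac\delta h\,S+O_P(\rho\log N).
\]
Since $\delta/h\to0$, the first term on the right can be absorbed.
\end{proof}

\section{Optimality of the convergence rate}\label{sec:lower}
We now show that condition \eqref{eq:band} is necessary up to logarithms, and that the rate $\rho$ cannot be improved. Both statements hold for every $\M$ and $K$ as in Section 2.

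\begin{theorem}\label{thm:lower}
Let $\varepsilon\to0$ along any sequence of sample sizes $N\to\infty$.
\begin{enumerate}
\item[(a)] If $N(\varepsilon\log N)^{q_*/2}\to0$, then $\hat\lambda_k\to0$ in probability for every $k$.
\item[(b)] There is always an index $k$ for which $\hat\lambda_k-\lambda_k$ is not $o_P(\min\{1,\rho\})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Both parts use test functions in the min-max principle. Step 1 proves (a). For (b) we may pass to a subsequence on which $\vartheta\to\theta\in[0,\infty]$. Steps 2 and 3 treat $\theta>0$ and $\theta=0$.\\

\noindent\underline{Step 1:} Let $f(x)$ be the Euclidean distance from $x$ to a fixed orbit of codimension $q_*$. The function $f$ is invariant and $1$-Lipschitz, and $\mu(f\le r)\sim Cr^{q_*}$ as $r\to0$. So the points $N^{1/q_*}f(x_i)$ converge in law to a Poisson process on $(0,\infty)$ with a continuous intensity of infinite mass. Order the sample by increasing $f$. For small $\gamma>0$ and large $N$, with probability as close to one as we wish, the first $k+1$ gaps between consecutive values exceed $\gamma N^{-1/q_*}$.

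On this event $W_{ij}\le e^{-\gamma^2y}$ for $i\le k+1$ and $j\ne i$, where $y=N^{-2/q_*}/\varepsilon$. Also $D_{ii}\gtrsim\varepsilon^{\dim(K)/2}$, from the term $j=i$. Test with functions that are independent of $\kappa$ and supported on $i\le k+1$. This gives
\[
0\le\hat\lambda_k\lesssim N\varepsilon^{-1-\dim(K)/2}e^{-\gamma^2y}.
\]
The right side tends to zero, since $1/\varepsilon=yN^{2/q_*}$ and $y/\log N\to\infty$.\\

\noindent\underline{Step 2:} If $\theta=\infty$, apply \eqref{eq:fixed} on a two-dimensional space of invariant functions. This gives $\hat\lambda_1\to0$ in probability.

If $0<\theta<\infty$, let $f=\theta\,d\tau/d\mu$, a smooth positive function on $\M'$. By \eqref{eq:fixed}, the Rayleigh quotient $\cE_N/m_N$ converges in probability, uniformly on each fixed finite-dimensional space of smooth functions, to
\[
\frac{\int\big(|\nabla^\perp v|^2+(1+f)|\nabla^\parallel v|^2\big)\,d\mu}{\int(1+f)v^2\,d\mu}.
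\]
Choose a smoothly bounded open set $V\Subset\M'$ with $\int_V(1+f)^{q/2}\,d\mu>1$. The Dirichlet problem for this quotient on $V$ is elliptic, with principal symbol $|w^\perp|^2/(1+f)+|w^\parallel|^2$. By Weyl's law, the ratio of its eigenvalue counting function to that of $\Delta$ tends to $\int_V(1+f)^{q/2}\,d\mu$. So for some $k$ there is a $(k+1)$-dimensional subspace of $C_c^\infty(V)$ on which the quotient has maximum less than $\lambda_k$. Hence $\hat\lambda_k$ does not converge to $\lambda_k$.\\

\noindent\underline{Step 3:} If $\theta=0$, we may assume that $(\varepsilon,N^{-1/2},\vartheta)/\rho\to(a_1,a_2,a_3)$. Let $\phi$ be a unit eigenfunction with eigenvalue $\lambda$, and let $k$ be the least index with $\lambda_k=\lambda$. In the basis $\phi_0,\dots,\phi_{k-1},\phi$, the matrices of $\cE_N$ and $m_N$ are within $O_P(\rho)$ of $\operatorname{diag}(\lambda_0,\dots,\lambda_k)$ and of the identity. The largest diagonal entry is simple. First-order perturbation theory and \eqref{eq:Qphi} give
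\[
\hat\lambda_k-\lambda_k\le Q(\phi,\phi)+O_P(\rho^2)=\varepsilon b(\phi)-\int\Delta(\phi^2)\,d\mu_N-\vartheta c_0(\phi)+o_P(\rho).
\]

Suppose that $a_2>0$. Take $\phi$ invariant and nonconstant, which is possible because the action is not transitive. Then $\phi$ changes sign, so $\phi^2$ is nonconstant and $\Delta(\phi^2)$ is a nonzero invariant function. The right side divided by $\rho$ converges in law to a nondegenerate Gaussian. It is thus below $-\rho$ with probability bounded away from zero.

Suppose that $a_2=0$, so $a_1+a_3=1$. It suffices to find $j$ with $a_1b(\phi_j)-a_3c_0(\phi_j)<0$. The definition of $b$ gives $b(\phi_j)\le-\lambda_j^2/8+C\lambda_j$, with $C$ independent of $j$. Hence $\sum_je^{-s\lambda_j}b(\phi_j)\to-\infty$ as $s\to0$. Next, put $M_s=\Vol(\M)(4\pi s)^{-d/2}/(2s)$. The heat kernel expansion gives
\[
\sum_je^{-s\lambda_j}\lambda_j\phi_j(x)^2\sim d\,M_s,\qquad\sum_je^{-s\lambda_j}(\nabla\phi_j(x)\cdot w)^2\sim M_s,
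\]
uniformly over $x$ and unit vectors $w\in T_x\M$. Therefore $\sum_je^{-s\lambda_j}c_0(\phi_j)\sim q\,\tau(\M')M_s>0$. For small $s$ the sum $\sum_je^{-s\lambda_j}(a_1b(\phi_j)-a_3c_0(\phi_j))$ is negative, and so is one of its terms.
\end{proof}

\begin{corollary}\label{cor:rate}
Let $\nu=\max\{4,q+2,q_*\}$.
\begin{enumerate}
\item[(a)] If $q_*<\nu$, then $\varepsilon=N^{-2/\nu}$ gives $\hat\lambda_k-\lambda_k=O_P(N^{-2/\nu})$ for all $k$. No sequence $\varepsilon\to0$ gives $o_P(N^{-2/\nu})$ for all $k$.
\item[(b)] If $q_*=\nu$, then $\varepsilon=N^{-2/\nu}\log N$ gives $\hat\lambda_k-\lambda_k=O_P(N^{-2/\nu}\log N)$ for all $k$. No sequence $\varepsilon\to0$ gives $o_P(N^{-2/\nu}/\log N)$ for all $k$.
\end{enumerate}
\end{corollary}
\begin{proof}
Both bandwidths satisfy \eqref{eq:band} and $\rho\lesssim\varepsilon$, so Theorem \ref{thm:main} gives the upper bounds. For every bandwidth, $\rho\gtrsim N^{-1/2}+N^{-2/(q+2)}$. If $\hat\lambda_1\to\lambda_1$, then Theorem \ref{thm:lower}(a), applied to subsequences, also forces $\rho\ge\varepsilon\gtrsim N^{-2/q_*}/\log N$. Now apply Theorem \ref{thm:lower}(b).
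\end{proof}

Case (a) covers all free actions, all finite groups and all actions of $\operatorname{SO}(2)$. When $q_*=q\ge2$, Theorem \ref{thm:functions} with $\varepsilon=N^{-2/(q+2)}\log N$ also gives uniform convergence of the eigenfunctions at the rate $N^{-2/(q+2)}\log^2N$.

For an instance of case (b), let $\operatorname{SO}(3)$ act on the unit sphere of $\mathbb R^3\oplus\mathbb R^3\oplus\mathbb R$ by rotating the first two summands. The action is generically free, with $q=3$ and $q_*=6$. For $\varepsilon=N^{-3/8}$ the pointwise error bound of \cite{HK} tends to zero. Yet by Theorem \ref{thm:lower}(a), every $\hat\lambda_k$ tends to zero.

\section{Concluding remarks}
We have proved spectral convergence of the $K$-invariant graph Laplacian, answering the question raised in \cite{HK}. Theorem \ref{thm:main} identifies the leading error in the eigenvalues, Theorem \ref{thm:functions} controls the eigenfunctions, and Corollary \ref{cor:rate} determines the optimal exponent. The principal orbits set the size of the error, while the orbits of lowest dimension set the smallest usable bandwidth.

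Some questions remain. First, there is a logarithmic gap in Corollary \ref{cor:rate}(b), and we have not proved lower bounds for eigenfunctions. Second, we have treated a fixed eigenvalue, the Gaussian kernel and uniform sampling. It would be useful to relax each of these. Third, our lower bounds concern $L_N$ and not all estimators. Since the two deterministic terms of Theorem \ref{thm:main} are explicit powers of $\varepsilon$, they can be cancelled for a simple eigenvalue by combining three bandwidths. Finding the resulting rate requires a quantitative bound on the remainder.

\end{document}
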